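# On Exact Generation of Virtual Outputs via Signal Injection: A Sharp Integral Test for Robustness to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probing signal of period $\varepsilon$, injected in a nonlinear system, gives access to an additional *virtual* output. The filter of [Yi *et al.*, 2018] reconstructs this output with an error $\mathcal O(\varepsilon)$, and later demodulators reach any fixed power of $\varepsilon$. We show that the error can be made zero at a fixed period, and we determine the price in the presence of noise. The filters considered know a bound on the derivatives of the output along the system vector fields up to order $k+1$. They know neither the model nor the noise amplitude $\delta$. Let $e(\delta)>0$ be a target accuracy such that $e(\delta)/\delta^{k/(k+1)}$ is nonincreasing. We prove that a bounded probing signal and a causal filter with worst-case error $\mathcal O(e(\delta))$ exist if and only if $\int_0^1 e(\delta)^{-(k+1)/k}d\delta<\infty$. Sufficiency is obtained with a continuous periodic signal of unbounded bandwidth and a convex moving-horizon filter, which is exact in the absence of noise. Necessity holds for all deterministic schemes, including those that generate the probing signal by feedback.

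**Keywords:** Signal Injection; Virtual Outputs; Nonlinear Systems; Worst-case Estimation.

## 1. Introduction

Observers are commonly used to replace sensors that are costly or fragile. They are of no help, however, at operating points where the measured output says nothing about part of the state. A standard remedy is to add a fast probing signal to the input and read the missing information from the ripple induced in the output. In electric drives the current ripple reveals the rotor angle, and in magnetic levitation (MagLev) systems it reveals the air gap.

Combes *et al.* [1] gave a general account of this technique using averaging theory. For a probing period $\varepsilon$, the ripple has size $\varepsilon$, and its envelope is a function of the state, called the virtual output $y_v$. Yi *et al.* [2] recast the extraction of $y_v$ as a linear regression and proposed a gradient filter whose error converges exponentially to a ball of radius $\mathcal O(\varepsilon)$. Surroop *et al.* carried the expansion to third order [3] and treated pulse-width modulation [4]. They also designed demodulators that recover sufficiently smooth envelopes up to any prescribed power of $\varepsilon$ [5, 6]. All these error bounds vanish only as $\varepsilon\to0$. Since a noise of amplitude $\delta$ contributes an error of order $\delta/\varepsilon$, the period must be tuned to the noise.

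A similar compromise arises in numerical differentiation, where it has been overcome. The differentiators of Levant [7] and of Seeber and Haimovich [8, 9] are exact on noise-free signals, and they achieve the optimal order of error without knowing $\delta$. For virtual outputs there is a further difficulty: the probing signal must also be designed, and its limited amplitude has to serve all noise levels at once.

The main contribution of this paper is an exact and robust virtual output estimator, together with a matching converse. We assume a known bound on the derivatives of the output along the system vector fields up to an order $k+1\ge2$ (Assumption 1). Such a bound exists if the state is bounded and the nominal input has $k$ bounded derivatives. No model is used. The results are as follows.

- For every probing signal, the estimator has error $\mathcal O(\varepsilon+\delta/\varepsilon)$ after two periods. This gives the accuracy of [2] in finite time.
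- Let $e(\delta)/\delta^{k/(k+1)}$ be positive and nonincreasing, and suppose that
$$\int_0^1\frac{d\delta}{e(\delta)^{(k+1)/k}}<\infty. \tag{1}$$
Then there is a continuous probing signal for which, at every fixed period, the error is zero without noise and $\mathcal O(e(\delta))$ with noise.
- If (1) fails, no deterministic causal scheme with bounded probing has worst-case error $\mathcal O(e(\delta))$.

For instance, the accuracy $[\delta\ln^p(1/\delta)]^{k/(k+1)}$ is attainable for $p>1$ and not for $p=1$. We also characterize the periodic signals that allow exact reconstruction. The usual waveforms do not.

The design rests on two observations. First, a signal that is irregular at every time scale separates $y_v$ from the drift without any averaging. This principle underlies the roughness results of Hairer and Pillai [10] and of Friz and Shekhar [11], which concern drivers of unbounded variation such as fractional Brownian motion. Second, $y_v$ cannot change quickly, so it suffices to excite each scale with sparse, low pulses. The number of such pulses that fit in a bounded signal leads to (1). The estimator is a minimum-residual fit, as in optimal recovery and set-membership estimation [12, 13]. To our knowledge, the probing signal, the inequalities used to analyze it and the test (1) are new.

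Section 2 formulates the problem. Section 3 constructs the probing signal and the estimator, and Section 4 proves the converse results. Section 5 treats the MagLev system, and Section 6 concludes.

**Notation.** $|I|$ is the length of an interval $I$, and $\|\cdot\|$ is the supremum norm on the interval under consideration (essential supremum for derivatives and inputs). $W^{k,\infty}$ is the space of functions that are essentially bounded together with their first $k$ weak derivatives. A *word* $\omega$ is a finite string of letters $0,1$. Its length is $|\omega|$, and $\emptyset$ is the empty word. The value of a constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Signal injection and virtual outputs

Consider the system
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u=u_C+v\,\mathfrak b, \tag{2}$$
where $f,g,h$ are smooth, $u_C$ is the nominal input, $\mathfrak b\neq0$ is a constant vector and $|v|\le1$. We take $y$ scalar; vector outputs are handled componentwise. Unless stated otherwise,
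$$v(t)=s(t/\varepsilon),\qquad \varepsilon\in(0,1],$$
where $s$ is a *probing signal*: a measurable, 1-periodic, zero-mean function with $|s|\le1$ that is not zero almost everywhere. As in [2], the virtual output is
$$y_v:=\nabla h^\top(x)g(x)\mathfrak b,$$
evaluated on the actual state. Proposition 3 of [2] states that, for bounded trajectories, bounded $\dot y_v$ and small $\varepsilon$, the filter proposed there has ultimate error $\mathcal O(\varepsilon)$.

In place of averaging we use exact identities. Fix $k\ge1$, let $u_C\in W^{k,\infty}$, and define
$$h_\emptyset:=h,\qquad h_{\omega0}:=\partial_th_\omega+\nabla h_\omega^\top(f+gu_C),\qquad h_{\omega1}:=\nabla h_\omega^\top g\,\mathfrak b .$$
The signals $y_\omega(t):=h_\omega(t,x(t))$ satisfy $y_\emptyset=y$, $y_1=y_v$ and $\dot y_\omega=y_{\omega0}+vy_{\omega1}$.

Accordingly, a *chain of order $m$ driven by $w$* on an interval $I$ is a family $z=(z_\omega)_{|\omega|\le m}$ of Lipschitz functions such that
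$$\dot z_\omega=z_{\omega0}+w\,z_{\omega1}\quad\text{a.e.},\qquad|\omega|<m. \tag{3}$$
We write $L(z):=\max_{|\omega|=m}\|\dot z_\omega\|$. We denote by $\mathcal K_M(I)$ the set of chains of order $k$ driven by $v$ on $I$ such that
$$\|z_\omega\|\le M,\qquad\|\dot z_\omega\|\le M,\qquad 1\le|\omega|\le k .$$

**Assumption 1.** The family $(y_\omega)_{|\omega|\le k}$ belongs to $\mathcal K_M([0,\infty))$, for known $k\ge1$ and $M>0$. ◁

For $|\omega|\le k$, the function $h_\omega$ is a polynomial in $u_C,\dots,u_C^{(k-1)}$ with coefficients smooth in $x$. Hence a suitable $M$ exists whenever $x$ is bounded and $u_C\in W^{k,\infty}$. For $k=1$, the assumption bounds $y_v$, the drift term $y_0$ and their first derivatives.

### 2.2. Worst-case error and noise profiles

The measured signal is $y_\xi:=y+\xi$, where $|\xi(t)|\le\delta$ and $\delta$ is unknown. A *scheme* is a deterministic causal rule that generates, from $y_\xi$ and $u_C$, a measurable signal $v$ with $|v|\le1$ and an estimate $\hat y_v$. It may depend on $k$ and $M$, but not on $f,g,h$ or $\delta$. Periodic injection followed by a filter is a particular case.

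The *worst-case error* of a scheme is
$$E(\delta):=\limsup_{t\to\infty}\ \sup\,|\hat y_v(t)-y_v(t)|.$$
The supremum runs over all noises bounded by $\delta$, all systems (2), and all their bounded trajectories under the scheme that satisfy Assumption 1. Clearly, $E$ is nondecreasing.

A *profile* is a function of the form
$$e(\delta)=[\delta\Lambda(\delta)]^{k/(k+1)},\qquad\delta\in(0,1],$$
with $\Lambda$ positive and nonincreasing. For a profile, (1) reads $\int_0^1\frac{d\delta}{\delta\Lambda(\delta)}<\infty$.

## 3. An Exact Procedure to Reconstruct $y_v$

The difference of two chains with the same driver is again a chain. We therefore look for a probing signal for which $z_1$ must be small whenever $z_\emptyset$ is small.

### 3.1. A scalar regression for $y_v$

Define the operator
$$\Delta_{\tau,r}[w]:=\int_\tau^{\tau+r}w-\int_{\tau-r}^{\tau}w .$$
It annihilates constants. For Lipschitz $w$ it satisfies $|\Delta_{\tau,r}[w]|\le r^2\|\dot w\|$, with equality if $w$ is affine. Applying it to
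$$\dot z_\emptyset=z_1(\tau)w+z_0+w\,(z_1-z_1(\tau))$$
gives the following regression.

**Fact 1.** Let $z$ be a chain driven by $w$ on $I\supset[\tau-r,\tau+r]$. Then
$$\big|z_\emptyset(\tau+r)-2z_\emptyset(\tau)+z_\emptyset(\tau-r)-\Delta_{\tau,r}[w]\,z_1(\tau)\big|\le r^2\big(\|\dot z_0\|+\|w\|\|\dot z_1\|\big). \tag{4}$$

### 3.2. Interpolation inequalities for chains

Set $c_0:=10^{-6}$ and $A:=100\cdot2^k$, and let $a,\rho\in(0,1]$. We say that a function $w$ on a compact interval $I$ is *$(a,\rho)$-rich at scale $r$* if

- $\|w\|\le a$ and $|I|\ge r/\rho$;
- every subinterval of $I$ of length $r/\rho$ contains an interval $[\tau-r',\tau+r']$ with $r'\le r$ and $|\Delta_{\tau,r'}[w]|\ge c_0ar$.

The next lemma is an inequality of Landau–Kolmogorov type. Its point is that the constant does not depend on the duty ratio $\rho$, provided the amplitude is small.

**Lemma 1.** There are constants $K\ge1$ and $C$, depending only on $k$, with the following property. Let $a\le A\rho^k$, and let $w$ be $(a,\rho)$-rich at all scales in $[r,\,r(K/\rho)^{k-1}]$. Then every chain of order $k$ driven by $w$ satisfies
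$$\|z_\omega\|\le\frac{C}{(ar)^{|\omega|}}\big(\|z_\emptyset\|+L(z)\,r^{k+1}\big),\qquad|\omega|\le k. \tag{5}$$
◁

**Proof.** Put $G(z):=\|z_0\|+a\|z_1\|$, and suppose that $w$ is rich at scale $r$. Every $t\in I$ is within $r/\rho$ of a point $\tau$ provided by the definition. Hence (4) gives
$$a\|z_1\|\le\frac1{c_0}\Big(\frac{4\|z_\emptyset\|}{r}+r\|\dot z_0\|+ar\|\dot z_1\|\Big)+\frac{ar}{\rho}\|\dot z_1\|.$$
Integrating $\dot z_\emptyset=z_0+wz_1$ over an interval of length $r$ that contains $t$, we also get
$$\|z_0\|\le\frac{2\|z_\emptyset\|}r+r\|\dot z_0\|+a\|z_1\|.$$
Therefore, for an absolute constant $C_0$,
$$G(z)\le C_0\Big(\frac{\|z_\emptyset\|}{r}+r\|\dot z_0\|+\frac{ar}{\rho}\|\dot z_1\|\Big). \tag{6}$$

We prove, by induction on $m\le k$, that there are $K_m\ge1$ and $C_m$ with the following property. For any $r>0$, if $w$ is rich at all scales in $[r,r(K_m/\rho)^{m-1}]$, then chains of order $m$ satisfy
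$$G(z)\le C_m\Big(\frac{\|z_\emptyset\|}{r}+L(z)r^m\Big). \tag{7}$$
For $m=1$ this follows from (6) with $K_1=1$, because $a/\rho\le A$.

Let $m\ge2$ and $K_m:=\max\{K_{m-1},2C_0C_{m-1}\}$. For $i=0,1$, the family $z^i:=(z_{i\omega})_{|\omega|\le m-1}$ is a chain of order $m-1$, with $L(z^i)\le L(z)$ and $\|\dot z_i\|\le G(z^i)$. Apply the induction hypothesis to $z^0$ at scale $K_mr$, and to $z^1$ at scale $K_mr/\rho$. The scales required lie in $[r,r(K_m/\rho)^{m-1}]$. We obtain
$$r\|\dot z_0\|+\frac{ar}\rho\|\dot z_1\|\le C_{m-1}\Big[\frac{G(z)}{K_m}+K_m^{m-1}\big(1+a\rho^{-m}\big)L(z)r^m\Big].$$
Here $a\rho^{-m}\le A$. After substitution in (6), the right-hand side contains at most $G(z)/2$, which we move to the left. This proves (7).

Finally, let $K:=K_k$ and $|\omega|<k$. Applying (7) to the chain $(z_{\omega\omega'})_{\omega'}$, of order $k-|\omega|$, yields
$$\|z_{\omega i}\|\le \frac{C}{ar}\big(\|z_\omega\|+L(z)r^{k+1-|\omega|}\big),\qquad i=0,1 .$$
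Since $a\le1$, (5) follows by induction on $|\omega|$. □

Our signal will have the above form only up to a constant and a very fast component. The next lemma shows that both are harmless.

**Lemma 2.** Let $w$ be as in Lemma 1, and let $v=\bar v+w+\dot R$. Assume that $|v|\le1$, that $\bar v\in[-1,1]$ is constant, and that $R$ is Lipschitz with
$$\Big(\frac{|I|}{ar}\Big)^k\|R\|\le c_1r, \tag{8}$$
where $c_1>0$ is a small constant depending only on $k$. Then (5) holds for all chains of order $k$ driven by $v$, with $C$ depending only on $k$. ◁

**Proof.** The rescaling $z_\omega(t)\mapsto r^{|\omega|}z_\omega(rt)$ reduces the claim to $r=1$. Put $T:=|I|\ge1$ and $B:=\|z_\emptyset\|+L(z)$.

We first remove $\bar v$. Define $\zeta_\omega$ by replacing each letter $0$ of $\omega$ with the formal sum $0+\bar v\,1$ and expanding linearly. For instance, $\zeta_{10}=z_{10}+\bar vz_{11}$. By (3), $\zeta$ is a chain driven by $v-\bar v=w+\dot R$, with $\zeta_\emptyset=z_\emptyset$ and $L(\zeta)\le2^kL(z)$. The inverse substitution uses $-\bar v$ and also preserves the length of words. It is thus enough to bound $\zeta$.

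Let $N:=L(\zeta)+\max_{|\omega|\le k}\|\zeta_\omega\|$. Then $\|\dot\zeta_\omega\|\le3N$ for all $|\omega|\le k$. Let $\tilde\zeta$ be the chain driven by $w$ that coincides with $\zeta$ for $|\omega|=k$ and has the same values as $\zeta$ at the left endpoint $t_0$ of $I$. For $|\omega|<k$, integration by parts gives
$$\Big|\int_{t_0}^t\zeta_{\omega1}\dot R\Big|\le5NT\|R\| .$$
The numbers $D_i:=\max_{|\omega|=i}\|\zeta_\omega-\tilde\zeta_\omega\|$ therefore satisfy
$$D_k=0,\qquad D_i\le2TD_{i+1}+5NT\|R\| .$$
Hence $D_i\le\eta N$ for all $i$, where $\eta:=C'T^k\|R\|\le C'c_1a^k$.

Lemma 1, applied to $\tilde\zeta$, now yields
$$\|\zeta_\omega\|\le Ca^{-|\omega|}(B+\eta N),\qquad|\omega|\le k. \tag{9}$$
In particular, $N\le C''a^{-k}(B+\eta N)$. Choose $c_1:=1/(2C'C'')$. Then $N\le2C''a^{-k}B$, so $\eta N\le B$, and (9) is the desired bound. □

### 3.3. Generation of the probing signal

Let $(\beta_j)_{j\ge1}$ be a positive sequence such that
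$$\beta_j\text{ is nonincreasing},\qquad j(j+1)\beta_j\text{ is nondecreasing},\qquad\sum_j\beta_j<\infty. \tag{10}$$
Define
$$\rho_j:=\beta_j^{1/(k+1)},\qquad a_j:=\rho_j^k,\qquad\ell_j:=100^{-j},\qquad r_j:=\rho_j\ell_j .$$
Level $j$ of the signal will carry one pulse of height $a_j$ and width $r_j$ in each cell of length $\ell_j$.

It follows from (10) that $C^{-1}j^{-2}\le\beta_j\le Cj^{-1}$, and that $\frac12\le\beta_{j+1}/\beta_j\le1$ for $j\ge2$. Consequently, for $j\ge2$,
$$a_{j+1}r_{j+1}\le\frac{a_jr_j}{100},\qquad\frac{a_{j+1}}{r_{j+1}}\ge50\,\frac{a_j}{r_j},\qquad100\le\frac{r_j}{r_{j+1}}\le200. \tag{11}$$
Moreover, $\sum_na_{2^n}<\infty$. Fix $j_0=2^{n_0}\ge2$ so large that
$$\rho_{j_0}\le\tfrac12,\qquad 2\sum_{n\ge n_0}a_{2^n}+\sum_{j\ge j_0}\beta_j\le1. \tag{12}$$

Let $\phi(t):=\max\{0,1-|2t-1|\}$. For $j\ge j_0$, on each *cell* $[t_0,t_0+\ell_j]$ with $t_0\in\ell_j\mathbb Z$, define
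$$p_j(t):=\sigma a_j\,\phi\Big(\frac{t-t_0}{r_j}\Big),\qquad\bar p_j(t):=\sigma\beta_j\,\phi\Big(\frac{t-t_0}{\ell_j}\Big),\qquad s_j:=p_j-\bar p_j .$$
The sign $\sigma$ of the cell is chosen recursively. Group the levels in *blocks* $2^n\le j<2^{n+1}$, and let $P_j:=\sum_{2^n\le i<j}p_i$ be the sum of the earlier pulses in the block of $j$. Take $\sigma=-1$ if $P_j(t_0)\ge0$, and $\sigma=1$ otherwise. The probing signal is the Takagi-type series
$$s:=\sum_{j\ge j_0}s_j. \tag{13}$$

**Lemma 3.** The series (13) defines a continuous probing signal. There are $j_1$ and $C$ such that, for all $j\ge j_1$, every chain of order $k$ driven by $s$ on a compact interval of length at least $T_j:=\ell_j/a_j$ satisfies
$$\|z_\omega\|\le\frac{C}{(a_jr_j)^{|\omega|}}\big(\|z_\emptyset\|+L(z)\,r_j^{k+1}\big),\qquad|\omega|\le k. \tag{14}$$
◁

**Proof.** *Step 1: convergence and amplitude.* Each $s_j$ is continuous and 1-periodic. It has zero mean on every cell, because $a_jr_j=\beta_j\ell_j$. With $S_j(t):=\int_0^ts_j$, we have
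$$\|\dot p_j\|=\frac{2a_j}{r_j},\qquad\|\dot{\bar p}_j\|=\rho_j^2\,\frac{2a_j}{r_j},\qquad\|S_j\|\le\frac{a_jr_j}2. \tag{15}$$

We claim that $\|P_j+p_j\|\le2a_{2^n}$ for all $j$ in block $n$. By induction, we may assume that $\|P_j\|\le2a_{2^n}$. By (11) and (15), $P_j$ varies by at most $2a_j/49$ on the support of a pulse of $p_j$. If $\sigma=-1$, then on this support
$$-2a_j\le P_j+p_j\le P_j\le2a_{2^n}.$$
The case $\sigma=1$ is symmetric, and $p_j=0$ elsewhere. This proves the claim.

It follows that a sum of consecutive $p_i$ within block $n$ is bounded by $4a_{2^n}$. Since also $\|\bar p_j\|=\beta_j$, the series (13) converges uniformly. By (12), all its partial sums are bounded by 1.

*Step 2: each pulse is visible.* Consider a cell of level $i$ starting at $t_0$, and put $\tau=t_0+r_i/4$ and $r'=r_i/4$. The pulse is affine on $[\tau-r',\tau+r']$, so $|\Delta_{\tau,r'}[p_i]|=a_ir_i/8$. By (11), (12) and (15),
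$$|\Delta_{\tau,r'}[\bar p_i]|\le\frac{a_ir_i}{32},\qquad\sum_{l<i}|\Delta_{\tau,r'}[s_l]|\le\frac{a_ir_i}{196},\qquad\sum_{l>i}|\Delta_{\tau,r'}[s_l]|\le4\sum_{l>i}\|S_l\|\le\frac{2a_ir_i}{99}.$$
Therefore
$$\Big|\Delta_{\tau,r'}\Big[\sum_{j_0\le l\le i'}s_l\Big]\Big|\ge\frac{a_ir_i}{16},\qquad i\le i'\le\infty. \tag{16}$$
In particular, $s\ne0$.

*Step 3: local decomposition.* By covering, it suffices to prove (14) on an interval $I$ of length exactly $T_j=r_j\rho_j^{-k-1}$. Let $q:=\lfloor(\ln j)^2\rfloor$. Since $\rho_j$ lies between two negative powers of $j$, as $j\to\infty$ we have
$$q\rho_j\to0,\qquad 50^{-q}\rho_j^{-\gamma}\to0\quad\text{for every fixed }\gamma. \tag{17}$$
All inequalities below hold for large $j$, uniformly in $I$.

Let $s^-:=\sum_{j_0\le i<j-q}s_i$, and let $\bar v\in[-1,1]$ be its value at the left endpoint of $I$. Then $s=\bar v+w+\dot R$, with
$$w:=s^--\bar v+\sum_{|i-j|\le q}s_i,\qquad R:=\sum_{i>j+q}S_i .$$
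By (11), (15) and (17),
$$\|s^--\bar v\|\le50^{-q}\,\frac{a_j}{r_j}\,T_j\le a_j,\qquad\|R\|\le100^{-q}a_jr_j .$$

The levels with $|i-j|\le q$ meet at most two blocks, and these blocks start at indices $2^n\ge j/3$. By (10), $\beta_i\le9\beta_j$ for all $i\ge j/3$. By Step 1, the pulses $p_i$ of these levels thus add up to at most $72a_j$ in modulus. The terms $\bar p_i$ add up to at most $9(2q+1)\rho_ja_j\le a_j$. Hence $\|w\|\le74a_j$.

*Step 4: richness.* Put $a:=100a_j\le1$ and $\rho:=\rho_j/2$, so that $a=A\rho^k$. Let $r\in[r_j,r_j(K/\rho)^{k-1}]$. Then $r/\rho\le r_jK^{k-1}2^k\rho_j^{-k}\le|I|$.

By (11) and (17), there is a level $i$ with $j-q<i\le j$ and $r_i\le r\le200r_i$. Since $\rho_i\ge\rho_j$, we have $r/\rho\ge2\ell_i$. Every subinterval of length $r/\rho$ therefore contains a whole cell of level $i$. On that cell, (16) with $i'=j+q$ gives
$$|\Delta_{\tau,r'}[w]|\ge\frac{a_ir_i}{16}\ge\frac{a_jr}{3200}\ge c_0ar .$$
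Thus $w$ is $(a,\rho)$-rich at scale $r$.

Finally, (8) holds at $r=r_j$, because by (17)
$$\Big(\frac{T_j}{ar_j}\Big)^k\frac{\|R\|}{r_j}\le\rho_j^{-k(2k+1)}100^{-q}\le c_1 .$$
Lemma 2 now gives (14). □

### 3.4. Moving-horizon virtual output estimator

For $t>0$, let $I_t:=[\max\{0,t-2\varepsilon\},t]$. The estimator is
$$\hat z\in\operatorname*{arg\,min}_{z\in\mathcal K_M(I_t)}\|y_\xi-z_\emptyset\|,\qquad\hat y_v(t):=\hat z_1(t). \tag{18}$$
This is a convex problem. A minimizing sequence is bounded and equi-Lipschitz, and the integral form of (3) is preserved by uniform limits. A minimizer therefore exists by the Arzelà–Ascoli theorem, and any minimizer may be used.

We can now state the main result.

**Proposition 1.** Consider the system (2) under Assumption 1, with any $\varepsilon\in(0,1]$, a noise bounded by $\delta$, and the estimator (18).

(i) Let $s$ be any probing signal, and let $\kappa>0$ be the difference between the maximum and the minimum of its primitive. Then
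$$|\hat y_v(t)-y_v(t)|\le\Big(4+\frac1\kappa\Big)M\varepsilon+\frac{8\delta}{\kappa\varepsilon},\qquad t\ge2\varepsilon .$$

(ii) Let $e$ be a profile satisfying (1). There are a continuous probing signal $s$ and a constant $C$, both depending only on $k$ and $e$, with the following properties. If $\delta=0$, then
$$\hat y_v(t)=y_v(t)\qquad\text{for all }t>0,$$
and in fact $\hat z_\omega(t)=y_\omega(t)$ for all $|\omega|\le k$. If $\nu:=\delta/(M\varepsilon^{k+1})>0$, then for all $t\ge2\varepsilon$
$$|\hat y_v(t)-y_v(t)|\le\begin{cases}CM\varepsilon^k\,e(\nu),&\nu\le1,\\[2pt] C\delta/\varepsilon,&\nu>1.\end{cases} \tag{19}$$
◁

**Proof.** The true chain is feasible in (18), with cost at most $\delta$. The error $z_\omega:=\hat z_\omega-y_\omega$ therefore satisfies
$$z\in\mathcal K_{2M}(I_t),\qquad\|z_\emptyset\|\le2\delta. \tag{20}$$

(i) The primitive of $s$ is 1-periodic. It has a maximum point $\tau^*$, and a minimum point at some distance $r^*\le1/2$ from $\tau^*$. Hence $|\Delta_{\tau^*,r^*}[s]|\ge\kappa$. For $t\ge2\varepsilon$, the window $I_t$ thus contains an interval $[\tau-r,\tau+r]$ with $r\le\varepsilon/2$ and $|\Delta_{\tau,r}[v]|\ge\kappa\varepsilon$. From (4) and (20),
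$$\kappa\varepsilon|z_1(\tau)|\le8\delta+M\varepsilon^2 .$$
The claim follows because $|z_1(t)-z_1(\tau)|\le4M\varepsilon$.

(ii) The sequence $b_j:=1/\Lambda(2^{-j})$ is nonincreasing. It is summable by (1), since
$$b_j\ln2\le\int_{2^{-j}}^{2^{1-j}}\frac{d\delta}{\delta\Lambda(\delta)} .$$
Define
$$\beta_j:=\frac2{j(j+1)}\sum_{i=1}^ji\,b_i .$$
These are running weighted averages of a nonincreasing sequence, so $\beta_j$ is nonincreasing and $\beta_j\ge b_j$. Also, $j(j+1)\beta_j$ increases and $\sum\beta_j=2\sum b_j$. Hence (10) holds, and we take $s$ from (13). Since $T_j\to0$, we may assume that $T_j\le1$ for $j\ge j_1$.

Replace $z_\omega(t)$ by $\varepsilon^{|\omega|}z_\omega(\varepsilon t)/(M\varepsilon^{k+1})$. The result is a chain driven by $s$, with $\|z_\emptyset\|\le2\nu$ and $L(z)\le2$, on an interval of length $\min\{t/\varepsilon,2\}$.

If $\delta=0$, then (14) gives $\|z_\omega\|\le Cr_j^{k+1-|\omega|}a_j^{-|\omega|}$ for all large $j$. This bound tends to zero, because $r_j$ decays exponentially and $1/a_j$ grows at most polynomially. Hence $z=0$.

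Now let $t\ge2\varepsilon$ and $0<\nu\le r_{j_1}^{k+1}$. Choose $j\ge j_1$ with $r_{j+1}^{k+1}<\nu\le r_j^{k+1}$. By (14) and (11),
$$\|z_1\|\le C\,\frac{r_j^k}{a_j}\le C\Big(\frac\nu{\beta_j}\Big)^{k/(k+1)} .$$
Since $\nu\le2^{-j}$, we have $1/\beta_j\le1/b_j\le\Lambda(\nu)$. Therefore $\|z_1\|\le Ce(\nu)$.

If $\nu>r_{j_1}^{k+1}$, then (14) with $j=j_1$ gives $\|z_1\|\le C\nu$. For $\nu\le1$ this is again at most $Ce(\nu)$, because $\Lambda(\nu)\ge\Lambda(1)$. Undoing the scaling multiplies $z_1$ by $M\varepsilon^k$, which gives (19). □

### 3.5. Discussion

**R1** The bounds of [1–6] describe the limit $\varepsilon\to0$. In Proposition 1 the period is fixed, and one signal and one filter serve all noise levels. Only the noise on $I_t$ enters (20). A burst of noise is thus forgotten completely after two periods.

**R2** The improvement has a cost. Unlike the filter of [2], the estimator (18) needs the bound $M$ and solves an optimization problem in a function space. Part (ii) also needs a signal of unbounded bandwidth. Proposition 3 and Remark **R6** below show that the bandwidth and the knowledge of $M$ cannot be dispensed with.

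**R3** Without noise there is an explicit formula. Divide the second difference of $y$ by $\Delta_{\tau,r'}[v]$ on the rising edge of the pulse in the last complete cell of level $j$. By (4) and (16), the quotient differs from $y_v(t)$ by at most $2M\varepsilon(r_j/a_j+\ell_j)$, which tends to zero as $j\to\infty$.

**R4** Sampled measurements are covered. Since $|\dot y|\le2M$, sampling with step $T_s$ and holding the samples amounts to replacing $\delta$ by $\delta+2MT_s$.

## 4. Limits of Signal Injection

In this section the scheme is arbitrary. The counterexamples have one input, with $\mathfrak b=1$ and $u_C=0$. For a general $\mathfrak b$, replace $u$ by $\mathfrak b^\top u/|\mathfrak b|^2$. Let $v^0$ be the signal injected by the scheme when $y_\xi\equiv0$ and $u_C\equiv0$.

### 4.1. Indistinguishable systems

The first lemma is the usual two-point argument of optimal recovery [12], realized with systems of the form (2).

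**Lemma 4.** Let $\theta$ and $c$ be smooth functions, with $\theta$ supported in a compact subset of $[0,\infty)$. Assume that
$$\|\theta^{(i)}\|,\ \|(\theta c)^{(i)}\|\le M\quad(0\le i\le k),\qquad\Big|\int_0^t\theta\,(v^0-c)\Big|\le\delta\quad(t\ge0). \tag{21}$$
Then, at each time $t$, the supremum in the definition of $E(\delta)$ is at least $|\theta(t)|$. ◁

**Proof.** Let $\theta$ vanish beyond $t_1\ge0$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,t_1]$ and to 0 on $[t_1+1,\infty)$. Consider the two systems
$$\dot x_1=\pm\theta(x_2)\big(u-c(x_2)\big),\qquad\dot x_2=\chi(x_2),\qquad y=x_1,\qquad x(0)=0 .$$
With $u=v^0$ their trajectories are bounded, and $|y|\le\delta$.

For $|\omega|\ge1$, the only nonzero signals $y_\omega$ are $y_{10^i}=\pm\theta^{(i)}$ and $y_{00^i}=\mp(\theta c)^{(i)}$, where $0^i$ denotes $i$ zeros. Hence Assumption 1 holds.

With the noise $\xi=-y$, the scheme sees $y_\xi\equiv0$ in both cases. It therefore does inject $v^0$, and it returns the same estimate for both systems. Since $y_v=\pm\theta$, one of the two errors is at least $|\theta(t)|$. □

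The second lemma says that a bounded signal cannot oscillate strongly at all times and all scales. Let $V(t):=\int_0^tv^0$. For a compact interval $I$, let $d(I)$ be the uniform distance on $I$ from $V$ to the affine functions. The ratio $d(I)/|I|$ is a version of the flatness numbers of Jones [14]. Define
$$\alpha(r):=\liminf_{t\to\infty}d([t,t+r]).$$

**Lemma 5.** The function $\alpha$ satisfies $\displaystyle\int_0^1\frac{\alpha(r)}{r^2}\,dr\le2$. ◁

**Proof.** Put $\alpha_T(r):=\inf_{t\ge T}d([t,t+r])$. This quantity is nondecreasing in both $r$ and $T$. By monotone convergence, it suffices to prove the bound for $\alpha_T$.

We construct nested intervals $J_i$, starting from $J_0:=[T,T+1]$. Let $\lambda_i:=|J_i|$, and let $\bar v_i\in[-1,1]$ be the slope of the chord of $V$ on $J_i$. If $\alpha_T(\lambda_i)=0$, we stop. Otherwise, $V$ differs from its chord by at least $\alpha_T(\lambda_i)$ at some interior point. Split $J_i$ at that point. Let $J_{i+1}$ be the left part if $V$ is above the chord there, and the right part if it is below. In both cases
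$$\bar v_{i+1}-\bar v_i\ge\frac{\alpha_T(\lambda_i)}{\lambda_{i+1}}\ge\int_{\lambda_{i+1}}^{\lambda_i}\frac{\alpha_T(r)}{r^2}\,dr. \tag{22}$$

The left-hand sides add up to at most 2. So the integral over $[\lambda_*,1]$ is at most 2, where $\lambda_*:=\inf_i\lambda_i$. If $\lambda_*>0$, then $\alpha_T(\lambda_*)=0$. Indeed, either the construction stopped, or (22) gives infinitely many increments of size at least $\alpha_T(\lambda_*)$. Hence the interval $(0,\lambda_*]$ contributes nothing. □

### 4.2. Necessity of the integral test

**Proposition 2.** The worst-case error of every scheme satisfies
$$\int_0^1\frac{d\delta}{E(\delta)^{(k+1)/k}}<\infty .$$
◁

**Proof.** Fix a smooth function $\psi$, supported in $[0,1]$, that increases to $\psi(1/2)=1$ and then decreases. Put $\mu:=M/\max_{0\le i\le k}\|\psi^{(i)}\|$. Given $I=[t_0,t_0+r]$ with $r\le1$, let
$$\theta(t):=\mu r^k\psi\Big(\frac{t-t_0}r\Big),$$
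and let the constant $c\in[-1,1]$ be the mean of $v^0$ on $I$. The derivative bounds in (21) hold.

On $I$, the function $\int_{t_0}^t(v^0-c)$ is the difference between $V$ and its chord, so it is bounded by $2d(I)$. Integrating by parts,
$$\Big|\int_0^t\theta\,(v^0-c)\Big|\le4\mu r^kd(I),\qquad t\ge0 .$$

Suppose that $E(\delta)<\mu r^k$. Lemma 4, applied at the midpoint of $I$, shows that $4\mu r^kd(I)>\delta$ for all large $t_0$. Thus $\delta\le4\mu r^k\alpha(r)$. Consequently,
$$\operatorname{meas}\{\delta\in(0,1]:E(\delta)<\mu r^k\}\le4\mu r^k\alpha(r).$$
Multiply by $r^{-k-2}$ and integrate over $r\in(0,1]$. Tonelli's theorem and Lemma 5 give
$$\frac1{k+1}\int_0^1\max\Big\{0,\Big(\frac\mu{E(\delta)}\Big)^{(k+1)/k}-1\Big\}\,d\delta\le8\mu ,$$
which proves the claim. □

**Corollary 1.** Let $e$ be a profile. A scheme with $E(\delta)=\mathcal O(e(\delta))$ as $\delta\to0$ exists if and only if (1) holds. In that case the injection can be taken continuous and periodic, with any period $\varepsilon\in(0,1]$, and the estimate exact for $\delta=0$. ◁

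**Proof.** Necessity follows from Proposition 2, since the integrand of (1) is bounded away from the origin.

For sufficiency, put $\gamma:=M\varepsilon^{k+1}$. By (19), $E(\delta)\le Ce(\delta/\gamma)$ for small $\delta$. If $\gamma\le1$, the monotonicity of $\Lambda$ gives $e(\delta/\gamma)\le\gamma^{-k/(k+1)}e(\delta)$. If $\gamma>1$, then $E(\delta)\le E(\gamma\delta)\le Ce(\delta)$. □

### 4.3. Probing signals that allow exact reconstruction

We return to periodic injection, $v(t)=s(t/\varepsilon)$.

**Proposition 3.** Let $s$ be a probing signal.

(i) If $s$ belongs to $W^{k,\infty}$ on no open interval, then under Assumption 1 the estimator (18) is exact for $\delta=0$ and all $t>0$. Moreover, $E(\delta)\to0$ as $\delta\to0$.

(ii) If $s$ belongs to $W^{k,\infty}$ on some open interval, then every filter has
$$E(\delta)\ge c_sM\varepsilon^k\qquad\text{for all }\delta>0,$$
where $c_s>0$ depends only on $s$ and $k$. The same bound holds for $\delta=0$ if $s$ is smooth on that interval. ◁

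**Proof.** (i) We first show that a chain of order $k$ driven by $v$ with $z_\emptyset\equiv0$ has $z_1\equiv0$. Otherwise $z_1$ is bounded away from zero on some interval, and $v=-z_0/z_1$ almost everywhere there.

Suppose that $v\in W^{i,\infty}$ on this interval, with $i<k$; this is true for $i=0$. By (3) and downward induction on $|\omega|$,
$$z_\omega\in W^{\min\{i+1,\,k+1-|\omega|\},\infty}.$$
Hence $z_0$ and $z_1$, and therefore $v$, belong to $W^{i+1,\infty}$. After $k$ steps we reach $v\in W^{k,\infty}$, a contradiction. Exactness now follows from (20).

If $E(\delta)$ did not tend to zero, (20) would provide $\eta>0$, times $t_n\ge2\varepsilon$ and chains $z^n\in\mathcal K_{2M}(I_{t_n})$ with $\|z^n_\emptyset\|\to0$ and $|z_1^n(t_n)|\ge\eta$. By periodicity, we may assume that $t_n\to t^*$. Put $\eta':=\min\{\varepsilon/2,\eta/(4M)\}$. On $[t^*-\varepsilon,t^*-\eta']$, a subsequence converges uniformly to a chain with $z_\emptyset\equiv0$ and $|z_1(t^*-\eta')|\ge\eta/2$. This contradicts the first part.

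(ii) Let $[t_0,t_0+r]$ lie inside the given interval, and let $\psi$ be as in the proof of Proposition 2. For a large integer $n$, put
$$\theta(t):=c_sM\varepsilon^k\psi\Big(\frac{t/\varepsilon-n-t_0}{r}\Big),\qquad c(t):=\tilde s(t/\varepsilon),$$
where $\tilde s$ is a mollification of $s$.

On $[t_0,t_0+r]$, as the mollification is refined, $\tilde s$ converges uniformly to $s$ and its first $k$ derivatives stay bounded. Since $\varepsilon\le1$, the derivative bounds in (21) hold for a small $c_s$ depending only on $s$ and $k$. The integral in (21) can be made arbitrarily small. If $s$ is smooth on the interval, we can choose $c=v$ on the support of $\theta$, and the integral vanishes. Lemma 4, with $n\to\infty$, completes the proof. □

### 4.4. Discussion

**R5** Sinusoidal, square and triangular waves fall under Proposition 3(ii). For these waveforms and $k=1$, the order $\varepsilon$ obtained in [2] cannot be improved by any filter. Exactness requires a different probing signal.

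**R6** Knowledge of $M$ is needed. In the system of Lemma 4, take $c=0$ and let $\theta$ be a bump of width $r$ and height $r^{-1/2}$. The output is at most $r^{1/2}$. A filter that is exact for every $M$ must return $r^{-1/2}$ at the top of the bump. It then does the same when this small signal is pure noise added to the system $h=0$.

**R7** For $k=1$ and known $\delta\in(0,M]$, Proposition 1(i) with $\varepsilon=\sqrt{\delta/M}$ gives an error $\mathcal O(\sqrt{M\delta})$. For unknown $\delta$, even $\mathcal O(\sqrt{\delta\ln(1/\delta)})$ is impossible, by Proposition 2. No such loss occurs in differentiation [7–9]. It recalls the logarithmic price of adaptation found by Lepskii [15] in nonparametric statistics, although here it is caused by the amplitude constraint on the input.

## 5. Example: The Levitated Ball

The MagLev model used in [2] is
$$\dot\lambda=-Ry+u,\qquad\dot q=\frac pm,\qquad\dot p=\frac{\lambda^2}{2k_L}-mG,\qquad y=\frac{\lambda(c-q)}{k_L}.$$
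Here $\lambda$ is the flux, $q$ the position, $p$ the momentum and $y$ the current, and $R,m,G,c,k_L$ are positive constants. With $\mathfrak b=1$,
$$y_1=\frac{c-q}{k_L},\qquad y_{10}=-\frac{p}{k_Lm}.$$

Suppose that the trajectory is bounded, that $u_C\in W^{2,\infty}$, and that $c-q\ge q_0$ for a known $q_0>0$. Then Assumption 1 holds with $k=2$ and some $M$, which we take as known. Use the signal of Proposition 1(ii) for $\Lambda(\delta)=\ln^2(2/\delta)$, and define
$$\hat q:=c-k_L\hat z_1(t),\qquad\hat\lambda:=\frac{y_\xi(t)}{\max\{\hat z_1(t),\,q_0/k_L\}},\qquad\hat p:=-k_Lm\,\hat z_{10}(t).$$

Without noise, these three estimates are exact for every $t>0$. With noise, (19) shows that for $t\ge2\varepsilon$ the position and flux errors are $\mathcal O\big([\delta\ln^2(1/\delta)]^{2/3}\big)$ as $\delta\to0$. The resistance enters only through the bound $M$.

For comparison, the adaptive observer of [2] has ultimate error $\mathcal O(\varepsilon)$ and assumes a persistently exciting current. Note that the lower bounds of Section 4 concern model-free schemes. They do not exclude better rates for this particular plant.

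## 6. Conclusions

Under a known derivative bound, the virtual output of a nonlinear system can be reconstructed exactly with a bounded probing signal of any fixed period. Among profiles $e$ with $e(\delta)/\delta^{k/(k+1)}$ nonincreasing, the test (1) identifies those that a model-free scheme can guarantee without knowing the noise level.

The following problems remain open.

- The monotonicity of the profile is used only in the construction. We do not know whether (1) is sufficient for every nondecreasing $e$.
- The constants in Lemma 3 have not been optimized, and the design has not been tested numerically. A recursive, low-complexity version of (18) would be needed in practice.
- The noise has been treated as bounded and arbitrary. It would be of interest to find the counterpart of (1) for stochastic noise and randomized probing.
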